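# Millimeter-Wave Channel Estimation Below the Source Coding Bound: The Optimal Number of On/Off Beam Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shabara, Ekici and Koksal showed that a lossless binary linear source code yields on/off beam patterns that identify a sparse channel with arbitrary complex gains. With $n$ directions and $L$ paths, every such design uses at least $L\log_2(n/L)$ measurements. We show that beams of the same kind can do much better. For large $L$ and $2L\le n\le cL^{3/2}$, the optimal number of on/off measurements is $2L+\log_2(n/L)+O(1)$, and random beams come within two measurements of the optimum. If a vanishing error probability is allowed, the optimum in this range is $L+\log_2(n/L)+O(1)$. In the latter model we also determine the leading constant for every $n\ge 2L$. The proof replaces the binary field by the integers modulo an exponentially large power of two.

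**Index Terms**—Millimeter-wave, channel estimation, sparse recovery, source coding, spark, random binary matrices.

## I. Introduction

A millimeter-wave (mmWave) receiver has to locate a few propagation paths among many angular directions, and each measurement delays link establishment. A simple way to measure is to switch each direction on or off and record the sum of the selected path gains. A sequence of such measurements is a $0/1$ matrix $G$.

The main theorem of Shabara, Ekici and Koksal [1, Theorem 1] gives a sufficient condition for $G$ to determine the channel: it is enough that $G$ compress the possible supports without loss over $\mathbb F_2$. For $L$ paths among $n$ directions, this condition forces
$$m\ \ge\ \log\sum_{i\le L}\binom ni\ \ge\ L\log(n/L)\tag{1}$$
measurements. With unrestricted beam weights, $2L$ measurements suffice. This paper asks **how many additional measurements the on/off restriction really costs**. Our contributions are the following.

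- We extend the uniqueness theorem of [1] from $\mathbb F_2$ to the rings $\mathbb Z/2^k\mathbb Z$, and prove that random $0/1$ matrices are very short lossless codes over these rings (Theorem 2). As in [1], the family of supports may be any family closed under inclusion.
- For large $L$ and $2L\le n\le cL^{3/2}$, we show that the optimal number of measurements lies between $2L+\log(n/L)-2.1$ and $2L+\log(n/L)+0.5$. The product in (1) thus becomes a sum.
- When each channel need only be identified with high probability, we determine the optimum to the same additive precision in this range. For all $n\ge2L$, we determine it within a factor $1+O(1/\log L)$.
- We obtain the first two terms of the optimum for the multiple-antenna scheme of [1].

These results concern noiseless identifiability as $L$ grows. They give neither an efficient decoder nor a numerical improvement for the channels with $L\le3$ simulated in [1].

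*Notations:* Logarithms are to base two, and $\mathbb Z_N=\mathbb Z/N\mathbb Z$. The modulus $N\ge2$ is always a power of two, so a residue is either odd or even. A *random matrix* has independent uniform $0/1$ entries. All constants are absolute.

## II. Related Work

**Coding:** Binary codes were applied to beam discovery in [2], and [1] recast the method as source compression. The bound (1) applies to matrices that are lossless over $\mathbb F_2$. It does not apply to all on/off designs.

**Coin Weighing:** Bshouty and Mazzawi [3] proved that $O(L+L\log(n/L)/\log L)$ on/off measurements suffice for arbitrary gains, and that this order is optimal. When all nonzero gains equal one, the lower bound with leading term $2L\log(n/L)/\log L$ goes back to Djackov [4]. Random designs attain it with vanishing error when $L$ is a fixed power of $n$ (see [5]). Our vanishing-error result allows arbitrary unknown complex gains.

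**Discrete Sensing Matrices:** The closest work is that of Ferber, Sah, Sawhney and Zhu [6]. For fixed $0<\delta<1$, they showed that every $(1-\delta)m$ columns of a random $m\times n$ sign matrix are independent up to $n=m^{1+1/(2-2\delta)-o(1)}$, and that this exponent is sharp for random matrices. At the cost of one all-ones row, this gives $2L+o(L)$ on/off measurements for $n\le L^{3/2}$. For $n\le cL^{3/2}$, we determine the $o(L)$ term up to an additive constant, which corresponds to $\delta=O(\log m/m)$. The endpoint $\delta=0$, where necessarily $n=O(m)$, is studied in [7], [8].

**Random Matrices:** Rudelson [9] bounded the corank of all $m\times m$ submatrices by $O(\log n)$. Such a bound does not exclude smaller dependent sets of columns. Our proof borrows two ideas from Tikhomirov [10]: stopping at the first scale where a kernel vector becomes concentrated, and counting concentrated vectors by successive random averaging. Hu, Song and Wu [11] recently extended the range of his counting estimate. In dimension $s$, the estimates of [10], [11] have exceptional probability $e^{-Ms}$ for fixed $M$, which pays for $\binom ns$ supports only if $n=O(s)$. We prove a modular version with exceptional probability $(C/s)^{s/2}$.

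Other borrowed ingredients are the separate treatment of nearly sparse vectors [12], Fourier bounds on concentration [13], the second-moment argument for random subset sums [14], and the counting of kernel vectors over finite rings [15].

## III. Motivating Example

Take $n=7$, $L=2$ and
$$G=\begin{pmatrix}1&1&0&0&0&0&0\\0&0&1&1&0&0&0\\0&0&0&0&1&1&0\\1&0&1&0&1&0&0\\0&1&1&0&0&0&1\end{pmatrix}.$$
Over any ring, the kernel consists of the vectors
$$(\alpha,\,-\alpha,\,\beta,\,-\beta,\,-\alpha-\beta,\,\alpha+\beta,\,\alpha-\beta).$$
The difference of two channels has at most four nonzero entries. If it lies in the kernel, two of $\alpha,\beta,\alpha+\beta,\alpha-\beta$ vanish. Over $\mathbb C$ this forces $\alpha=\beta=0$, so five measurements identify the channel.

No binary source code achieves this. A $5\times7$ matrix over $\mathbb F_2$ has a two-dimensional subspace in its kernel. The three nonzero words of that subspace have total weight at most $14$, so one has weight at most $4$.

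Modulo $4$, however, the vanishing of two of the four forms forces $\alpha$ and $\beta$ to be even. This certifies $G$, because an integer kernel vector with coprime entries has an odd entry. A larger modulus can therefore certify a shorter design.

## IV. System Model

We use the noiseless, on-grid model of [1], first with one transmit antenna and $n$ receive antennas. Let $\mathcal Q_s$ be a family of *admissible supports* in $\{1,\dots,n\}$, closed under taking subsets. Let $\mathcal Q$ be the set of angular channels $q\in\mathbb C^n$ whose support is admissible. For any $G\in\{0,1\}^{m\times n}$, the combiners of [1] produce the measurements $y=Gq$. We say that $G$ *identifies* $q\in\mathcal Q$ if no other member of $\mathcal Q$ gives the same $y$.

### A. Problem Formulation

When the admissible supports are all sets of size at most $L$, we study two quantities.

- $m_{\rm all}(n,L)$ is the least $m$ for which one $0/1$ matrix identifies every channel. This is the requirement in [1].
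- $m_{\rm each}(n,L)$ is the least $m$ for which some distribution on $0/1$ matrices identifies each fixed channel with probability at least $1-1/L$.

The second corresponds to almost lossless source coding. By averaging, it gives a fixed matrix with error probability at most $1/L$ under any given prior on channels. Clearly $m_{\rm each}\le m_{\rm all}$.

## V. Source-Coding-Based Measurements

### A. Source Codes Modulo Powers of Two

**Definition 1 (Lossless code).** A $0/1$ matrix $G$ is *lossless modulo $N$* if $Gv\ne0$ for every $v\in\mathbb Z_N^n$ that has an odd entry and is supported in a union of two admissible supports.

For $N=2$, these $v$ are exactly the differences of distinct admissible support vectors, so this is the hypothesis of [1, Theorem 1]. Allowing all powers of two makes the condition necessary as well.

**Proposition 1.** *$G$ identifies every $q\in\mathcal Q$ if and only if it is lossless modulo some power of two.*

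*Proof.* Since $\mathcal Q_s$ is closed under subsets, $G$ identifies every channel exactly when its columns in each union of two admissible supports are independent over $\mathbb C$, or equivalently over $\mathbb Q$.

A rational dependence scales to an integer vector with coprime entries. That vector violates losslessness for every $N$.

Conversely, suppose the columns in a union have a nonzero maximal minor $\Delta$. If $v$ is supported there and $Gv=0$ modulo $N$, multiplying by the adjugate gives $\Delta v=0$ modulo $N$. An odd entry then forces $N\mid\Delta$. For large $N$ this fails for all of the finitely many unions. ∎

### B. MmWave Beam Discovery

**Definition 2 (Support entropy).** Let $\mathcal S$ be a nonempty family of $s$-subsets of $\{1,\dots,n\}$, and let $U_r$ be the number of $r$-sets contained in a member of $\mathcal S$. The *support entropy* of $\mathcal S$ is the least $H$ such that
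$$U_r\le\binom sr2^{rH/s}\qquad(1\le r\le s).$$

In particular, $|\mathcal S|\le2^H$. For the family of all $s$-sets we have $H=\log\binom ns$, because the factors of $\binom nr/\binom sr=\prod_{i<r}\frac{n-i}{s-i}$ are nondecreasing in $i$.

The main theorem says that, once about $s$ measurements have been taken, each further one accounts for almost $s$ bits of support entropy.

**Theorem 2.** *There are constants $c>0$ and $s_0$ with the following property. Let $\mathcal S$ be a family of $s$-sets with $s\ge s_0$ and support entropy $H$. Let $G$ be a random $m\times n$ matrix, where*
$$H\le\tfrac m2\log(cs).\tag{2}$$

*(a) Suppose every union of two admissible supports lies in a member of $\mathcal S$, and*
$$m>s-1+\frac{H}{s-s^{0.9}}.$$
*Then, with probability at least $1-2^{-s^{0.8}}$, $G$ identifies all channels in $\mathcal Q$.*

*(b) Suppose every admissible support lies in a member of $\mathcal S$, and*
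$$m>s+\frac{H}{s-s^{0.9}}.$$
*Then each fixed $q\in\mathcal Q$ is identified with probability at least $1-2^{-s^{0.8}}$.*

Both parts follow from one lemma. Let $\mathcal Z$ be a nonempty set of at most $s$ integer vectors, all supported in one set $X$ with $|X|\le s$. Put $d=0$ if $\mathcal Z=\{0\}$, and $d=1$ otherwise. Call $v\in\mathbb Z_N^n$ a *candidate* if it has an odd entry and, for some $S\in\mathcal S$, $z\in\mathcal Z$ and $a\in\mathbb Z_N$, it agrees with $az$ outside $S$. Set
$$u=\lceil s^{0.8}\rceil,\qquad N_*=2^{s-4u}.$$

**Lemma 3.** *If $m\ge s\ge s_0$ and (2) holds, then the probability that $Gv=0$ for some candidate modulo $N_*$ is at most*
$$2^{-m/2}+6s\,2^H(23/N_*)^{m-s+1-d}.$$

The proof is in Appendix A.

*Proof of Theorem 2.* We apply Lemma 3 with $d=0$ in (a) and $d\le1$ in (b). In both cases the integer $t=m-s+1-d$ exceeds $H/(s-s^{0.9})\ge0$. For large $s$, the bound in the lemma is therefore at most
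$$2^{-s/2}+6s\,2^{t(4u+5-s^{0.9})}\le2^{-s^{0.8}}.$$

For (a), take $\mathcal Z=\{0\}$. If no candidate lies in the kernel, then $G$ is lossless modulo $N_*$, and Proposition 1 applies.

For (b), let $X$ be the support of $q$. Choose a $\mathbb Q$-linear map $\varphi:\mathbb C\to\mathbb Q$ that sends every nonzero entry of $q$ to a nonzero integer. Put $z=\varphi(q)$, applying $\varphi$ entrywise. For each $j$ that is the $2$-adic valuation of a nonzero entry of $z$, define
$$z^{(j)}_i=\begin{cases}z_i/2^j&\text{if }2^j\mid z_i,\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal Z$ consist of these at most $s$ vectors, or let $\mathcal Z=\{0\}$ if $q=0$. This set does not depend on $G$.

Suppose $Gq'=Gq$ for some $q'\in\mathcal Q$ with $q'\ne q$, and let $S\in\mathcal S$ contain the support of $q'$. It suffices to exhibit a candidate in the kernel.

- If $X\subseteq S$, the columns in $S$ are dependent. An integer dependence with coprime entries is a candidate with $a=0$.
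- Otherwise, $z-\varphi(q')$ is a nonzero rational kernel vector that equals $z$ outside $S$. Multiply it by $\lambda\in\mathbb Q$ to obtain an integer vector $v$ with coprime entries. Let $j$ be the least valuation of $z_i$ over $i\in X\setminus S$. Outside $S$ we have $v=\lambda2^jz^{(j)}$, and $z^{(j)}$ has an odd entry there. Hence $\lambda2^j$ has odd denominator and defines a residue $a$ modulo $N_*$. So $v$ is a candidate. ∎

### C. Lower Bounds and the Optimal Number of Measurements

The first lower bound is an averaging argument in the style of Plotkin's bound. Related arguments for $m=s$ appear in [7], [8].

**Proposition 4.** *Let $n\ge s\ge2$. If every $s$ columns of $G\in\{0,1\}^{m\times n}$ are independent, then $m\ge s$ and $n\le m\,2^{m-s+1}$.*

*Proof.* The first claim is immediate. Given a $0/1$ matrix with $r$ rows, temporarily adjoin a zero row. In each column, at most $(r+1)^2/4$ of the $\binom{r+1}2$ pairs of rows disagree. Some pair therefore agrees on at least a fraction $(r-1)/(2r)$ of the columns. Keep those columns. One original row is now zero or a duplicate, and deleting it changes no dependence among the kept columns.

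Apply this step for $r=m,m-1,\dots,s$. The result has $s-1$ rows and at least $n2^{-(m-s+1)}(s-1)/m$ columns. It cannot have more than $s-1$ columns. ∎

**Proposition 5.** *If $L\ge3$, $n\ge2L$ and $m=m_{\rm each}(n,L)$, then $m>L$ and*
$$(1-1/L)\,n\le m\,2^{m-L},\tag{3}$$
$$(1-1/L)\log\binom nL-1\le\tfrac m2\log(6L).\tag{4}$$

*Proof.* Some realization of $G$ identifies the unit vectors $e_i$ for all $i$ in a set $I$ with $|I|\ge(1-1/L)n>L$. No column indexed by $I$ is a combination of $L$ or fewer other columns. Hence every $L+1$ columns indexed by $I$ are independent. Proposition 4 gives $m>L$ and (3).

Inequality (4) is the entropy argument of [4]. Let $q$ be a uniform $0/1$ vector of weight $L$, independent of $G$. Given $G$, each measurement is hypergeometric with variance at most $L/4$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$ [16], which here is at most $\frac12\log(6L)$. Fano's inequality gives (4). ∎

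**Corollary 6.** *There are constants $c_1>0$ and $L_0$ such that the following hold for $L\ge L_0$.*

*(i) If $2L\le n\le c_1L^{3/2}$, then*
$$-2.1\ \le\ m_{\rm all}(n,L)-2L-\log(n/L)\ \le\ 0.5,$$
$$-0.1\ \le\ m_{\rm each}(n,L)-L-\log(n/L)\ \le\ 2.5.$$
*In both models, random matrices need at most two measurements more than the optimum.*

*(ii) For every $n\ge2L$,*
$$m_{\rm each}(n,L)=\Big(1+O\Big(\frac1{\log L}\Big)\Big)\max\Big\{L,\ \frac{2\log\binom nL}{\log L}\Big\},$$
*and $m_{\rm all}(n,L)\le(2+O(1/\log L))\,m_{\rm each}(n,L)$.*

*Proof.* Apply Theorem 2 to the family of all $s$-sets, with $s=2L$ in part (a) and $s=L$ in part (b). Then $H=\log\binom ns\le s\log(en/s)$.

For (i), take $c_1=\sqrt c/e$, so that (2) holds whenever $m\ge s$. Uniformly in this range,
$$H/(s-s^{0.9})\le\log(n/s)+\log e+o(1).$$
Since $\log e<1.45$, the least integers $m$ allowed by the theorem satisfy the stated upper bounds. In particular, both optima are $(1+o(1))s$. Substituting this into Proposition 4 and (3) gives the lower bounds. Each interval has length less than three, which proves the last assertion.

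For (ii), Theorem 2 applies with some
$$m\le1+\max\Big\{s+\frac{2H}s,\ \frac{2H}{\log(cs)}\Big\}=\Big(1+O\Big(\frac1{\log s}\Big)\Big)\max\Big\{s,\frac{2H}{\log s}\Big\}.$$
For $s=L$, this is matched by $m>L$ and (4). For $s=2L$, use $\binom n{2L}\le\binom nL^2$. ∎

*Remark.* For $m_{\rm each}$, the range in (i) is optimal up to the value of $c_1$. At $n=\lceil3L^{3/2}\rceil$, inequality (4) already gives $m_{\rm each}-L=\Omega(L/\log L)$.

## VI. Multiple Transmit and Receive Antennas

The scheme of [1] pairs each of $m_t$ precoders with each of $m_r$ combiners. For an angular channel $Q\in\mathbb C^{n_r\times n_t}$ with at most $L$ nonzero entries, it observes $G_rQG_t^{\mathsf T}$.

**Corollary 7.** *Over $0/1$ matrices $G_r,G_t$, the least $m_rm_t$ for which every such $Q$ is identified is $m_{\rm all}(n_r,L)\,m_{\rm all}(n_t,L)$. If $2L\le n_r,n_t\le c_1L^{3/2}$, this equals*
$$4L^2+2L\log(n_rn_t/L^2)+O(L).$$

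*Proof.* Channels confined to one column or one row show that $G_r$ and $G_t$ must each identify all $L$-sparse vectors.

Conversely, suppose they do, and let $D\ne0$ have at most $2L$ nonzero entries. Then $G_rD$ is nonzero and has at most $2L$ nonzero columns. It thus has a nonzero row with at most $2L$ nonzero entries, so $G_rDG_t^{\mathsf T}\ne0$. The formula follows from Corollary 6. ∎

By (1), binary source codes need at least $L^2\log(n_r/L)\log(n_t/L)$ measurements for the same task.

## VII. Conclusion

For large $L$ and $2L\le n\le c_1L^{3/2}$, restricting to on/off beams costs $\log(n/L)+O(1)$ measurements beyond the $2L$ needed with arbitrary weights. With vanishing error, the leading constant is determined for all $n\ge2L$. For zero error and $n$ much larger than $L^{3/2}$, a gap of up to a factor of two remains. Efficient decoding and stability under noise at these measurement counts are not addressed here.

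## Appendix A: Proof of Lemma 3

Throughout the appendices, $s$ exceeds a sufficiently large constant. Let $B$ be the power of two in $[s^{1/8},2s^{1/8})$. For $N\ge B$, call $v\in\mathbb Z_N^n$ *regular* if it has more than $s^{3/4}$ odd entries and more than $s/10$ entries not divisible by $B$. This depends only on $v$ modulo $B$.

For $\xi$ uniform on $\{0,1\}^n$, define
$$K_N(v)=N\,\mathbb P(\xi\cdot v=0\bmod N).$$
Then
$$\mathbb P(Gv=0\bmod N)=(K_N(v)/N)^m,\qquad K_N(v)\le2K_{N/2}(v).\tag{5}$$

A *frequency* is an element $\theta$ of the group $N^{-1}\mathbb Z/\mathbb Z$. Write $\|\cdot\|$ for distance to the nearest integer, and put
$$D_v(\theta)=\sum_i\|\theta v_i\|^2.$$
Means and $L^2$ norms of functions on $\mathbb Z_N$ use the uniform probability measure, and $\hat f(\theta)=\mathbb E_xf(x)e^{-2\pi i\theta x}$. Let $f_v(x)=N\,\mathbb P(\xi\cdot v=x)$. Since $|\cos\pi y|\le e^{-\pi^2\|y\|^2/2}$, we have
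$$K_N(v)=\sum_\theta\hat f_v(\theta),\qquad|\hat f_v(\theta)|=\prod_i|\cos\pi\theta v_i|\le2^{-7D_v(\theta)}.\tag{6}$$
If $v$ has more than $s^{3/4}$ odd entries, then
$$D_v(\theta)\ge s^{3/4}/B^2\ge\sqrt s/4\quad\text{for every }\theta\ne0\text{ of order at most }B.\tag{7}$$

We use the following lemma, proved in Appendix B.

**Lemma 8.** *There is a constant $C\ge1$ such that the following hold for $B\le N\le N_*$.*

*(i) If $N\le\sqrt s$, every regular $v$ has $K_N(v)\le23$.*

*If $s$ entries of $v\in\mathbb Z_N^n$ are independent and uniform, and the others are fixed, then:*

*(ii) $\mathbb P(v\text{ is regular and }K_N(v)>23)\le(C/s)^{s/2}$.*

*(iii) $\mathbb P(v\text{ is regular and }K_N(v)>1+1/s)\le s^{-s/10}$.*

Set $c=1/(64\cdot23^2C)$. Reductions of a candidate to smaller moduli are candidates, and so are its odd multiples. The candidates modulo $N$ are covered by at most $sN^d2^H$ *boxes*. Here a box is the set of $N^s$ vectors with prescribed entries outside some $S\in\mathcal S$. Lemma 8 applies to a uniform element of each box.

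**Step 1: Irregular candidates.** Each candidate is supported in some $S\cup X$. Let $V_r=\sum_{j\le r}\binom sj$. By Definition 2 and (2), the number of sets of size at most $r$ contained in some $S\cup X$ is at most
$$V_r^2\,2^{rH/s}\le V_r^2\,s^{rm/(2s)}.\tag{8}$$
For $r=s^{3/4}$, this is at most $2^{m/4}$, because $V_r\le(s+1)^r$. A fixed nonzero vector modulo $2$ lies in the kernel with probability $2^{-m}$. So the probability that some kernel candidate has at most $s^{3/4}$ odd entries is at most $2^{-3m/4}$.

Every other irregular candidate reduces modulo $B$ to a vector with at most $s/10$ nonzero entries, more than $s^{3/4}$ of them odd. By (8), there are at most $4^ss^{m/20}B^{s/10}$ such vectors. By (6) and (7), each has $K_B\le2$. The probability that one lies in the kernel modulo $B$ is at most
$$(8s^{1/20}B^{-9/10})^m\le(8s^{-1/16})^m\le2^{-m}.$$

**Step 2: Regular candidates with $K_{N_*}(v)>23$.** Take the least modulus $N\ge B$ with $K_N(v)>23$. Lemma 8(i) gives $N>\sqrt s\ge2B$, and (5) then gives $K_N(v)\le46$.

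For a fixed $N$ with $\sqrt s<N\le N_*$, Lemma 8(ii) bounds the expected number of regular kernel candidates modulo $N$ with $23<K_N\le46$ by
$$sN2^H\cdot N^s(C/s)^{s/2}(46/N)^m\ \le\ s\,2^s\,2^H\,C^{s/2}\,46^m s^{-m/2}\ \le\ s2^{-m}.$$
The first inequality uses $N\le2^s$ and $N^{s-m}\le s^{(s-m)/2}$. The second uses (2) and the choice of $c$. There are at most $s$ moduli. Steps 1 and 2 therefore contribute at most $2^{-m/2}$ in total.

**Step 3: Regular candidates with $K_{N_*}(v)\le23$.** Let $N=N_*$. For $v$ uniform in a box, Lemma 8(iii) gives
$$\mathbb E\big[K_N(v)^m\,\mathbf 1\{v\text{ regular},\,K_N(v)\le23\}\big]\le23^{m-s}\big((1+1/s)^s+23^ss^{-s/10}\big)\le3\cdot23^{m-s}.$$
By (5), the expected number of these candidates in the kernel is at most $3sN^d2^H(23/N)^{m-s}$.

If one exists, its $N/2$ odd multiples are distinct, since it has an odd entry. They are all regular kernel candidates with the same value of $K_N$. By Markov's inequality, this happens with probability at most
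$$6sN^{d-1}2^H(23/N)^{m-s}\le6s\,2^H(23/N)^{m-s+1-d}.\qquad∎$$

## Appendix B: Proof of Lemma 8

Let $T=\lfloor s^{1/4}\rfloor$. The next lemma, proved in Appendix C, lets us discard the frequencies with large $D_v(\theta)$.

**Lemma 9.** *Let $N\le N_*$. If $s$ entries of $v\in\mathbb Z_N^n$ are independent and uniform, and the others are fixed, then with probability at least $1-s^{-s}$,*
$$K_N(v)\le\frac1s+\sum_{\theta:\,D_v(\theta)\le2T}2^{-7D_v(\theta)}.\tag{9}$$

For integers $1\le h\le\lceil\sqrt{2T}\rceil$, let $F_h=\{\theta:D_v(\theta)\le h^2\}$. Note that $h^2\le4T$. If $|F_h|\le20h^3$ for all these $h$, then the sum in (9) is at most
$$\sum_{h\ge1}20h^3\,2^{-7(h-1)^2}<22.\tag{10}$$

**Frequencies of small order.** Let $v$ be regular, and let $F$ be the set of elements of $F_h$ of order at most $\sqrt s$. We claim that
$$|F|\le20h.\tag{11}$$

If $B\nmid v_i$, the map $\theta\mapsto\theta v_i$ is injective on $F$. Indeed, if $(\theta-\theta')v_i=0$, the order of $\theta-\theta'$ is a power of two dividing $v_i$, and so is less than $B$. The triangle inequality gives $D_v(\theta-\theta')\le4h^2<\sqrt s/4$. By (7), $\theta=\theta'$.

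There are more than $s/10$ such indices $i$, so one of them satisfies $\sum_{\theta\in F}\|\theta v_i\|^2\le10|F|h^2/s$. For this $i$, at least half of the points $\theta v_i$ lie within $h\sqrt{20/s}$ of zero. These points are distinct multiples of $1/M$, where $M$ is the largest power of two not exceeding $\sqrt s$. Hence $|F|/2\le2h\sqrt{20}+1\le10h$, which proves (11).

**Proof of (i).** Every frequency has order at most $\sqrt s$. By (6), (10) and (11), $K_N(v)\le22+\sqrt s\,2^{-14T}\le23$.

**Proof of (ii).** Suppose $v$ is regular, (9) holds, and $K_N(v)>23$. By (10), $|F_h|>20h^3$ for some $h$. By (11), some $\theta_1\in F_h$ has order greater than $\sqrt s$.

The equations $a\theta_1+b\theta=0$ with $|a|\le h$ and $1\le b\le h$ have at most $3h^3$ solutions $\theta$ in total. Choose $\theta_2\in F_h$ that solves none of them. Then the lattice
$$\Lambda=\{(a,b)\in\mathbb Z^2:a\theta_1+b\theta_2=0\}$$
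has no nonzero vector of length at most $h$. Its determinant is the order of the group generated by $\theta_1$ and $\theta_2$, and so exceeds $\sqrt s$.

Now fix any $h,\theta_1,\theta_2$ whose lattice has these two properties. We bound the probability that $\theta_1,\theta_2\in F_h$. The disc of radius $R$ about the origin contains at most
$$2+2R/h+2\pi R^2/\sqrt s\tag{12}$$
points of $\Lambda$. If the points are collinear, this follows from their spacing. Otherwise, $p$ points give a triangulation with at least $p-2$ lattice triangles, each of area at least $\sqrt s/2$.

For $\delta>0$, Poisson summation gives
$$e^{-\pi\|y\|^2/\delta^2}\le\sum_{j\in\mathbb Z}e^{-\pi(y+j)^2/\delta^2}=\delta\sum_{a\in\mathbb Z}e^{-\pi\delta^2a^2}e^{2\pi iay}.\tag{13}$$
Take $\delta=h/\sqrt s$, and let $w$ be uniform on $\mathbb Z_N$. Applying (13), and then integrating (12) against $2\pi\delta^2Re^{-\pi\delta^2R^2}\,dR$, we get
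$$\mathbb E_w\,e^{-\pi(\|\theta_1w\|^2+\|\theta_2w\|^2)/\delta^2}\le\delta^2\sum_{(a,b)\in\Lambda}e^{-\pi\delta^2(a^2+b^2)}\le2\delta^2+\frac\delta h+\frac2{\sqrt s}\le\frac4{\sqrt s}.$$
If $\theta_1,\theta_2\in F_h$, then $D_v(\theta_1)+D_v(\theta_2)\le2s\delta^2$. The fixed entries only increase this sum. Markov's inequality over the $s$ uniform entries bounds the probability by $(4e^{2\pi}/\sqrt s)^s$.

There are at most $s4^s$ triples $(h,\theta_1,\theta_2)$. Summing over them and adding the exceptional probability $s^{-s}$ proves (ii).

**Proof of (iii).** Suppose $v$ is regular, (9) holds, and $K_N(v)>1+1/s$. Then some $\theta\ne0$ has $D_v(\theta)\le2T$. By (7), its order $M$ exceeds $B$.

Fix a frequency $\theta$ of order $M>B$, and take $\delta=\sqrt{2T/s}$ in (13). This gives
$$\mathbb E_w\,e^{-\pi\|\theta w\|^2/\delta^2}\le\delta\sum_{a\in M\mathbb Z}e^{-\pi\delta^2a^2}\le\delta+\frac1M\le2s^{-1/8}.$$
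Thus $\mathbb P(D_v(\theta)\le2T)\le(2e^\pi s^{-1/8})^s$. There are at most $2^s$ frequencies, so the probability in (iii) is at most $s^{-s}+(4e^\pi s^{-1/8})^s\le s^{-s/10}$. ∎

## Appendix C: Proof of Lemma 9

Write $N=2^k$, and define $A_wg(x)=\frac12(g(x)+g(x-w))$. These operators commute and act as Fourier multipliers. They do not increase $\|g\|_\infty$, $\|g\|_2$, or any $|\hat g(\theta)|$. Moreover,
$$f_v=A_{v_1}\cdots A_{v_n}(N\mathbf 1_{\{0\}}).$$

A *step* applies $A_w$ for a fresh uniform entry $w$ of $v$. If each of at most $s$ steps fails with conditional probability at most $2^{-T}$, a union bound shows that more than $u$ of them fail with probability at most
$$\varepsilon=2^{s-Tu}\le s^{-s}/3.$$

**Claim.** *Let $g\ge0$ and $\ell+u\le s$. With probability at least $1-\varepsilon$, the function $g'$ obtained from $g$ by $\ell+u$ steps satisfies*
$$\|g'\|_\infty\le k2^{-\ell}\|g\|_\infty+2^{T+1}\,\mathbb E_xg(x).\tag{14}$$

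*Proof.* Scale so that $\|g\|_\infty=1$, and put $\mu=\mathbb E_xg(x)$. Alongside the current function $g$, maintain a parameter $\lambda$, initially $1$, and the quantities
$$p(x)=2^{\lambda g(x)}-1\ge0,\qquad W=\mathbb E_xp(x).$$
Initially $W\le\mu$. For every $w$,
$$\mathbb E_x\big(2^{2\lambda A_wg(x)}-1\big)=2W+\mathbb E_x\,p(x)p(x-w).$$
The last term has mean $W^2$ over $w$. Call the step a success if that term is at most $2^TW^2$. By Markov's inequality, failure has probability at most $2^{-T}$.

After a success, double $\lambda$. The new value of $1+2^TW$ is then at most the square of the old one. After a failure, keep $\lambda$. By convexity, $W$ does not increase.

With probability at least $1-\varepsilon$ there are $j\ge\ell$ successes. In that case, at the end,
$$2^{2^j\|g'\|_\infty}\le1+NW\le N(1+2^T\mu)^{2^j}.$$
Taking logarithms gives (14). ∎

We now expose the uniform entries of $v$ in three stages.

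**Stage 1.** Apply the claim to $N\mathbf 1_{\{0\}}$ with $\ell=k$. Except with probability $\varepsilon$, the result $f$ satisfies $\|f\|_\infty\le k+2^{T+1}\le2^{T+2}$. Since $f\ge0$ has mean one, also $\|f\|_2^2\le2^{T+2}$. Define
$$\Theta=\{\theta:|\hat f(\theta)|>2^{-4T}\},\qquad g(x)=\sum_{\theta\notin\Theta}\hat f(\theta)e^{2\pi i\theta x}.$$
Parseval's identity gives $|\Theta|\le2^{9T+2}$. The function $g$ is real, and
$$\|g\|_2^2\le2^{T+2},\qquad\max_\theta|\hat g(\theta)|\le2^{-4T},\qquad\|g\|_\infty\le\|f\|_\infty+|\Theta|\le2^{10T}.$$
From now on we apply the steps to $g$. These three bounds persist.

**Stage 2.** Let $Y=\|g\|_2^2$ for the current $g$. Then
$$\|A_wg\|_2^2=\tfrac12(Y+R(w)),\qquad R(w)=\sum_\theta|\hat g(\theta)|^2e^{2\pi i\theta w},$$
and $\mathbb E_w|R(w)|^2=\sum_\theta|\hat g(\theta)|^4\le2^{-8T}Y$.

Call a step a failure if $Y>2^{-6T}$ and $R(w)>Y/2$. By Chebyshev's inequality, this has probability at most $2^{2-2T}\le2^{-T}$. While $Y>2^{-6T}$, every other step multiplies $Y$ by at most $3/4$. Since $(3/4)^{20T}2^{T+2}\le2^{-6T}$, after $20T+u$ steps we have $\|g\|_2\le2^{-3T}$, except with probability $\varepsilon$.

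**Stage 3.** Apply the claim to $|g|$ with $\ell=13T$, using $|A_wg|\le A_w|g|$ and $\mathbb E_x|g(x)|\le\|g\|_2$. Except with probability $\varepsilon$, we obtain
$$\|g\|_\infty\le k2^{-3T}+2^{1-2T}\le2^{-T}.$$

The stages use $k+33T+3u\le s$ uniform entries, because $k\le s-4u$. Apply the operators for all remaining entries of $v$. The resulting $g$ is the part of $f_v$ with frequencies outside $\Theta$, and it still satisfies $\|g\|_\infty\le2^{-T}$. By (6), with probability at least $1-3\varepsilon\ge1-s^{-s}$,
$$K_N(v)\le2^{-T}+\sum_{\theta\in\Theta}2^{-7D_v(\theta)}\le2^{-T}+2^{9T+2-14T}+\sum_{\theta:\,D_v(\theta)\le2T}2^{-7D_v(\theta)}.$$
The first two terms total at most $1/s$, which proves (9). ∎
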